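# A Fixed Multiplier in the Vectorial Ekeland Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal point theorem of Göpfert, Tammer and Zălinescu applies to objectives $f$ whose image avoids a translate of $-\operatorname{int}B$, where $B$ is a dilating cone. Such an image need not lie in a half-space. We ask whether, for $f$ of class $C^1$ between Banach spaces, one fixed strictly positive linear scalarization of $f$ still has almost critical points. It does under a compactness condition, which holds whenever one of the two spaces is finite-dimensional. It also does for Lipschitz maps into Asplund spaces. It need not if $B$ is well based and the image space has $\ell^2$ as a quotient. The construction also shows that the global inversion theorem of Nollet and Xavier fails in $\ell^2$, as regards both surjectivity and injectivity.

**Keywords:** *Ekeland's variational principle, multipliers, dilating cones, well-based cones, global inversion*

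**AMS subject classification:** 58 E 30, 90 C 29, 46 A 40, 58 C 15

Let $X$ and $Y$ be real Banach spaces, $K\subset Y$ a pointed convex cone, $k^0\in K\setminus\{0\}$, and $B\ne Y$ a convex cone with $K\setminus\{0\}\subset\operatorname{int}B$. We write

$$B^+=\{y^*\in Y^*:\langle y,y^*\rangle\ge0\ \text{ for all }y\in B\},\qquad D=\{y^*\in B^+:\langle k^0,y^*\rangle=1\}.$$

The set $D$ is non-empty, convex, bounded and weak\* compact, and its elements are strictly positive on $K\setminus\{0\}$. By the bipolar theorem, the scalarizing functional of [5] is the support function of $D$:

$$z_B(y)=\inf\{t\in\mathbb R:y\in tk^0-\operatorname{cl}B\}=\max_{y^*\in D}\langle y,y^*\rangle .$$

In what follows $f:X\to Y$ is continuously Fréchet differentiable. Göpfert, Tammer and Zălinescu [5] obtained their minimal point theorem, and with it a vectorial Ekeland principle, under a boundedness assumption which for the graph of $f$ reads

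**(W)** $f(X)\cap(\widetilde y-\operatorname{int}B)=\emptyset$ *for some* $\widetilde y\in Y$.

Since $\{z_B<0\}=-\operatorname{int}B$, this says that $m:=\inf_{x\in X}z_B(f(x))$ is finite. Ekeland's principle [4] for $z_B\circ f$ and the chain rule then give

$$\forall\,\varepsilon>0\ \ \exists\,x_\varepsilon\in X\ \ \exists\,y_\varepsilon^*\in D:\qquad\|y_\varepsilon^*\circ f'(x_\varepsilon)\|\le\varepsilon. \tag{1}$$

If $y^*\circ f$ is bounded below for some $y^*\in D$, this one multiplier serves for every $\varepsilon$. The merit of (W), however, is that $f(X)$ need not lie in any half-space. We ask whether (W) nevertheless implies

**(M)** $\inf_{x\in X}\|y^*\circ f'(x)\|=0$ *for some* $y^*\in D$.

Later extensions of [5], such as [6, 11], relax the assumptions under which minimal points exist. The vectorial Palais–Smale conditions in [7] let the multiplier vary, as in (1). We have not found the present question in the literature.

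One cannot simply pass to the limit in (1), since $f'$ may be unbounded. For example, take $X=Y=\mathbb R^2$, $B=\mathbb R^2_+$, $k^0=(1,1)$ and $f(x)=(x_1,x_2+x_1^2)$. For $y^*=(1-s,s)$ the infimum in (M) equals $s$ if $0<s\le1$ and equals $1$ if $s=0$. So (1) holds and (M) does not, and a proof of (M) must use (W) globally.

The idea for the positive answer is to run a descent flow for all $y^*\in D$ simultaneously and then apply Brouwer's theorem. The negative answer (Theorem 3) rests on an increasing family of smooth functions of linear growth whose gradients eventually avoid each given vector.

**Theorem 1.** *Suppose that $f$ satisfies* (W) *and*

**(C)** $\{y^*\circ f'(x):y^*\in D\}$ *is norm compact in $X^*$ for every $x\in X$.*

*Then for every $\eta>0$ there exist $y^*\in D$ and a sequence $(x_n)\subset X$ such that*

$$m\le\langle f(x_n),y^*\rangle\le m+\eta\qquad\text{and}\qquad(1+\|x_n\|)\,\|y^*\circ f'(x_n)\|\to0 .$$

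*In particular,* (M) *holds.*

**Proof.** We give $D$ the weak\* topology and put

$$\varphi(\lambda,x)=\langle f(x),\lambda\rangle,\qquad\varphi'(\lambda,x)=\lambda\circ f'(x)\qquad(\lambda\in D,\ x\in X).$$

On a norm compact subset of $X^*$ the weak\* and norm topologies agree, so $\varphi'(\cdot,x)$ is norm continuous by (C). As $D$ is bounded and $f$ is of class $C^1$, both $\varphi$ and $\varphi'$ are continuous on $D\times X$. In particular, the set $S=\{(\lambda,x):m\le\varphi(\lambda,x)\le m+\eta\}$ is closed.

Suppose the assertion is false. Then for every $\lambda\in D$ there is $\varepsilon_\lambda>0$ such that

$$(1+\|x\|)\,\|\varphi'(\lambda,x)\|\ge\varepsilon_\lambda\qquad\text{whenever }(\lambda,x)\in S. \tag{2}$$

Call a vector $v$ of the closed unit ball of $X$ *admissible at* $(\lambda,x)$ if

$$(\lambda,x)\notin S\qquad\text{or}\qquad\langle v,\varphi'(\lambda,x)\rangle>\tfrac12\|\varphi'(\lambda,x)\|.$$

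The admissible vectors at a given point form a non-empty convex set, and admissibility is an open condition on $(\lambda,x,v)$. For $a\in X$, a finite partition of unity on $D$ therefore yields a continuous map $v_a:D\to X$ with $v_a(\lambda)$ admissible at $(\lambda,a)$. By compactness of $D$, there is an open neighbourhood $U_a$ of $a$ such that $v_a(\lambda)$ is admissible at $(\lambda,x)$ for all $\lambda\in D$ and $x\in U_a$.

Take a locally finite, locally Lipschitz partition of unity $(\psi_i)$ on $X$ with $\operatorname{supp}\psi_i\subset U_{a_i}$, and set

$$V(\lambda,x)=\sum_i\psi_i(x)\,v_{a_i}(\lambda).$$

This vector is admissible at $(\lambda,x)$. The field $V$ is locally Lipschitz in $x$, uniformly in $\lambda$. It is also continuous in $\lambda$, locally uniformly in $x$. Fix $x_0$ with $z_B(f(x_0))<m+\eta$. The problem

$$\dot\xi=-(1+\|\xi\|)\,V(\lambda,\xi),\qquad\xi(0)=x_0$$

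has a right-hand side of linear growth, so it has a unique solution $\xi_\lambda$ on $[0,\infty)$. For each $t$, the point $\xi_\lambda(t)$ depends continuously on $\lambda$.

Let $u(t)=\varphi(\lambda,\xi_\lambda(t))$. Then $u(0)<m+\eta$, and by (2) we have $u'(t)\le-\varepsilon_\lambda/2$ whenever $m\le u(t)\le m+\eta$. Hence $u$ is smaller than $m$ after a finite time, and once it is smaller than $m$ it remains so. The open sets $\{\lambda\in D:\varphi(\lambda,\xi_\lambda(t))<m\}$ thus increase with $t$ and cover $D$. One of them, say for $t=t_0$, is all of $D$. The continuous map $\gamma(\lambda)=f(\xi_\lambda(t_0))$ then satisfies

$$\langle\gamma(\lambda),\lambda\rangle<m\le\max_{\mu\in D}\langle\gamma(\lambda),\mu\rangle\qquad\forall\,\lambda\in D.$$

Consequently the open sets $O_\mu=\{\lambda\in D:\langle\gamma(\lambda),\mu-\lambda\rangle>0\}$, $\mu\in D$, cover $D$. Choose a partition of unity $\pi_1,\dots,\pi_r$ subordinate to a finite subcover $O_{\mu_1},\dots,O_{\mu_r}$. By Brouwer's theorem, $\lambda\mapsto\sum_j\pi_j(\lambda)\mu_j$ has a fixed point $\bar\lambda$ in $\operatorname{conv}\{\mu_1,\dots,\mu_r\}$. Then

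$$0=\sum_j\pi_j(\bar\lambda)\,\langle\gamma(\bar\lambda),\mu_j-\bar\lambda\rangle>0,$$

which is absurd ∎

Condition (C) holds if $D$ is norm compact or if every $f'(x)$ is a compact operator. In particular, it holds if $X$ or $Y$ is finite-dimensional. If, in Theorem 1, each scalar function $y^*\circ f$ with $y^*\in D$ satisfies the Palais–Smale condition, then one of these functions has a critical point. No uniformity in $y^*$ is required.

In the proof, $V$ is a pseudo-gradient field in the sense of Palais [9], and the last step is Browder's argument [3]. The closest earlier result known to us belongs to global inversion. Nollet and Xavier [8] proved that a local diffeomorphism $f:\mathbb R^n\to\mathbb R^n$ is bijective if

$$\inf_x\|y^*\circ f'(x)\|>0\qquad\text{for every }y^*\ne0, \tag{3}$$

and Balreira [2] gave a topological extension. The idea of combining flows for the functions $y^*\circ f$ with a degree argument comes from [8]. Theorem 1 is a one-sided counterpart. It uses only the functionals in $D$, needs no local invertibility, and admits infinite-dimensional spaces.

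For Lipschitz maps into Asplund spaces, (C) can be dropped. We use the theorem of Preiss [10] that a real Lipschitz function on an Asplund space has a point of Fréchet differentiability.

**Proposition 2.** *If $Y$ is an Asplund space and $f$ is Lipschitz, then* (W) *implies* (M).

**Proof.** The function $\phi(y)=\inf_xz_B(f(x)+y)$ is finite and satisfies $\phi(y+v)\le\phi(y)+z_B(v)$. So it is Lipschitz, and it has a Fréchet derivative $y^*$ at some point $y_0$. Moreover $y^*\le z_B$, that is, $y^*\in D$.

Let $L>0$ be a Lipschitz constant of $f$ and let $\varepsilon>0$. Choose first $r>0$ and then $a\in X$ such that

$$\phi(y_0+v)\ge\phi(y_0)+\langle v,y^*\rangle-\varepsilon r\quad(\|v\|\le Lr),\qquad z_B(f(a)+y_0)\le\phi(y_0)+\varepsilon r .$$

For $\|x-a\|\le r$ and $v=f(a)-f(x)$ we have $\phi(y_0+v)\le z_B(f(a)+y_0)$, whence $\langle f(a)-f(x),y^*\rangle\le2\varepsilon r$. Ekeland's principle on this ball gives $x$ with $\|x-a\|\le r/2$ and $\|y^*\circ f'(x)\|\le4\varepsilon$ ∎

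Without such additional assumptions the answer is negative, already in Hilbert space. A convex cone is *well based* if it is generated by a bounded convex set whose closure does not contain $0$. By [5: Proposition 3], this amounts to an inequality $\langle y,z^*\rangle\ge c\|y\|$ on the cone, for some $z^*\in Y^*$ and $c>0$. If $K$ is well based, then $B$ can be chosen well based too, namely $B=\{y:\langle y,z^*\rangle\ge\frac c2\|y\|\}$.

**Theorem 3.** *Suppose that $\ell^2$ is a quotient of $Y$ and that $B$ is well based. Then there is a $C^\infty$ diffeomorphism $f$ of $Y$ onto an open subset of $Y\setminus(-\operatorname{cl}B)$ which satisfies* (3). *Thus* (W) *holds, while no non-zero linear scalarization of $f$ has almost critical points.*

This applies to all infinite-dimensional Hilbert spaces and to $L^p[0,1]$ for $1\le p<\infty$. The main step is the next lemma. On a Hilbert space, $(\cdot\,|\,\cdot)$ denotes the inner product, $\nabla$ the gradient with respect to $y$, and

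$$N(y)=\sqrt{1+\|y\|^2}.$$

**Lemma 4.** *Let $H$ be a separable infinite-dimensional Hilbert space. There exist a $C^\infty$ function $h:\mathbb R\times H\to\mathbb R$ and a constant $L$ such that*

(i) $h(t,y)\le5\|y\|$;

(ii) $0\le\partial_th(t,y)\le L\,N(y)$ *and* $\|\nabla h(t,y)\|\le L$;

(iii) $e^t\inf_{y\in H}\|\nabla h(t,y)-\nu\|\to\infty$ *as $t\to\infty$, for every $\nu\in H$.*

**Proof.** *Step 1.* We construct $C^\infty$ functions $g_0\le g_1\le\dots\le5\|\cdot\|$ on $\ell^2$, with $\|\nabla g_k\|\le6$, such that

$$\begin{aligned}\|\nu\|\ge2\quad&\Longrightarrow\quad\inf_y\|\nabla g_0(y)-\nu\|\ge1,\\ \|\nu\|<2\quad&\Longrightarrow\quad\inf_y\|\nabla g_k(y)-\nu\|\ge\tfrac12\ \text{ for all large }k.\end{aligned} \tag{4}$$

Take $g_0=-N-4$. Since $\|\nabla g_0\|\le1$, the first line of (4) holds. For $k\ge1$ write $y=(a,s,w)$, where $a=(y_1,\dots,y_{k-1})$, $s=y_k$ and $w=(y_{k+1},y_{k+2},\dots)$. Let $Q_ky=(0,s,w)$ and $\delta_k=2^{-k}$, and define

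$$p=\tfrac12\Big(\sqrt{s^2+\delta_k^2}+s\Big),\qquad q=\tfrac12\Big(\sqrt{s^2+\delta_k^2}-s\Big),$$

$$\rho=\sqrt{\|a\|^2+p^2},\qquad\sigma=\sqrt{\|w\|^2+q^2},\qquad g_k(y)=5\rho-\sigma-6\delta_k .$$

Both $p$ and $q$ lie in $(0,|s|+\delta_k/2]$. Hence $g_k$ is of class $C^\infty$, and

$$\|a\|\le\rho\le\|(a,s)\|+\tfrac12\delta_k,\qquad\|w\|\le\sigma\le\|(s,w)\|+\tfrac12\delta_k .$$

With $b_k(y)=5\|y-Q_ky\|-\|Q_ky\|-7\delta_k$ these inequalities give $b_k\le g_k\le b_{k+1}$. As $g_0\le b_1$ and $b_k\le5\|\cdot\|$, the sequence $(g_k)$ is increasing and bounded as required.

The derivatives of $p$ and $q$ with respect to $s$ satisfy $0<p'<1$ and $q'=p'-1$. So $\|\nabla g_k\|\le6$ and

$$\nabla g_k(y)=\Big(\frac{5a}\rho,\ \ p'\,\frac{5p}\rho+(1-p')\,\frac q\sigma,\ \ -\frac w\sigma\Big).$$

If $5p/\rho<1$, the first component has norm greater than $\sqrt{24}$. Otherwise $5p/\rho\ge1\ge q/\sigma$, so the middle component is at least $q/\sigma$. Thus at every point

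$$\|\nabla g_k(y)\|\ge3\qquad\text{or}\qquad\|Q_k\nabla g_k(y)\|\ge1 .$$

Since $Q_k\nu\to0$, the second line of (4) follows.

*Step 2.* Let $E$ be the Hilbert sum of countably many copies of $\ell^2$, with elements $y=(y^1,y^2,\dots)$. For $n\ge0$ put

$$h_n(y)=\sum_{j\ge1}2^{-j}g_{\max\{n-j,0\}}(y^j).$$

All but finitely many terms involve $g_0$, whose derivatives of each positive order are bounded. So $h_n$ is of class $C^\infty$. By Step 1 and the Cauchy–Schwarz inequality,

$$-N(y)-4\le h_n(y)\le h_{n+1}(y)\le3\|y\|,\qquad\|\nabla h_n(y)\|\le6 .$$

We claim that, for every $\nu\in E$,

$$\inf_y\|\nabla h_n(y)-\nu\|\ge2^{-n}\qquad\text{for all large }n. \tag{5}$$

The $j$-th component of $\nabla h_n(y)-\nu$ is $2^{-j}\big(\nabla g_{\max\{n-j,0\}}(y^j)-2^j\nu^j\big)$. If $\|2^j\nu^j\|\ge2$ for all $j$, then by (4) the component $j=n$ has norm at least $2^{-n}$. Otherwise fix $j$ with $\|2^j\nu^j\|<2$. By (4), for all large $n$ this component has norm at least $2^{-j-1}$ at every $y$. This proves (5).

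*Step 3.* Let $\chi$ be a non-decreasing $C^\infty$ function equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, and put

$$\widehat h(t,y)=h_0(y)+\sum_{n\ge0}\chi(t-2n)\big(h_{n+1}(y)-h_n(y)\big).$$

Then $\widehat h(t,\cdot)$ equals $h_0$ for $t\le0$ and $h_n$ for $t\in[2n,2n+1]$. For $t\in[2n+1,2n+2]$ it is a convex combination of $h_n$ and $h_{n+1}$. Identify $H$ with $E\times E$ and set

$$h\big(t,(y,y')\big)=\widehat h(t,y)+\widehat h(t-1,y').$$

Properties (i) and (ii) follow from the bounds in Step 2. For $t\in[2n,2n+2]$, at least one of $\widehat h(t,\cdot)$ and $\widehat h(t-1,\cdot)$ equals $h_n$. By (5), the infimum in (iii) is therefore at least $2^{-t/2}$ for all large $t$, which gives (iii) ∎

Removing critical points by means of unused coordinates is a familiar device in Hilbert space (cf. [1]). Step 1 does this monotonically and with uniform bounds. The product in Step 2 was suggested by Pawlikowski's example of a Baire class one function that is not countably continuous (see [12]).

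**Proof of Theorem 3.** With $H$ and $h$ as in Lemma 4, put

$$G(t,y)=h(t,y)-e^{-t}N(y),\qquad R(t)=1+e^t .$$

Then $G(t,y)<5\|y\|$ and $\partial_tG(t,y)\ge e^{-t}N(y)$. We first show that, for each $\nu\in H$, the function

$$\Psi_\nu(t,x)=G(t,R(t)x)-(R(t)x\,|\,\nu)$$

satisfies

$$\inf_{(t,x)\in\mathbb R\times H}\|\Psi_\nu'(t,x)\|>0. \tag{6}$$

Write $y=R(t)x$ and $r=\|\nabla G(t,y)-\nu\|$. As $0<R'/R<1$, we have

$$\|\partial_x\Psi_\nu\|=R(t)\,r\ge e^tr,\qquad\partial_t\Psi_\nu\ge e^{-t}N(y)-r\|y\| .$$

By (iii) and $\|\nabla N\|\le1$, there is $t_\nu$ such that $e^tr\ge1$ for all $t\ge t_\nu$ and all $y$. At a point where $\|\partial_x\Psi_\nu\|<\frac12$ we therefore have $t<t_\nu$ and $r<\frac12e^{-t}$. At such a point $\partial_t\Psi_\nu\ge\frac12e^{-t_\nu}$. This proves (6).

Next choose $z^*\in Y^*$ and $c>0$ with $\langle k^0,z^*\rangle=1$ and $\langle b,z^*\rangle\ge c\|b\|$ for $b\in\operatorname{cl}B$. Let $Y_0=\ker z^*$. If $y\in Y_0$, $u\in\mathbb R$ and $y-uk^0\in-\operatorname{cl}B$, then $\|uk^0-y\|\le u/c$, and so

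$$u\ge c_1\|y\|,\qquad\text{where }c_1=(c^{-1}+\|k^0\|)^{-1}. \tag{7}$$

A bounded linear surjection $Y\to\ell^2$ maps $Y_0$ onto a closed subspace of codimension at most one. Hence there is a bounded linear surjection $T:Y_0\to H$, which we scale so that $5\|T\|\le c_1$. Identify $Y$ isomorphically with $\mathbb R\times Y_0$ and define

$$f(t,x)=R(t)x-G\big(t,R(t)Tx\big)\,k^0 .$$

This is the diffeomorphism $(t,x)\mapsto(t,R(t)x)$ followed by the map $(t,y)\mapsto y-G(t,Ty)k^0$. Because $\partial_tG>0$, the latter map is injective and has an invertible derivative everywhere. So $f$ is a $C^\infty$ diffeomorphism onto an open set. Since $G(t,Ty)<c_1\|y\|$, (7) shows that this set misses $-\operatorname{cl}B$.

Finally, let $y^*\ne0$ and $\mu=y^*|_{Y_0}$. If $\langle k^0,y^*\rangle=0$, then $\partial_x(y^*\circ f)=R(t)\mu$ has norm at least $\|\mu\|>0$. Otherwise we may assume $\langle k^0,y^*\rangle=1$, and then

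$$\partial_x(y^*\circ f)=R(t)\big(\mu-T^*\nabla G(t,R(t)Tx)\big).$$

The operator $T^*$ is bounded below, so its range is closed. If $\mu\notin T^*H$, the last expression has norm at least $\operatorname{dist}(\mu,T^*H)>0$. If $\mu=T^*\nu$, then $(y^*\circ f)(t,x)=-\Psi_\nu(t,Tx)$, and (3) follows from (6) and the lower bound for $T^*$ ∎

For well-based cones in separable Hilbert spaces, our question now has a complete answer.

**Corollary 5.** *Let $X$ and $Y$ be Hilbert spaces, with $Y$ separable, and let $B$ be well based. Then* (W) *implies* (M) *for all $C^1$ maps $f:X\to Y$ if and only if $X$ or $Y$ is finite-dimensional.*

**Proof.** Sufficiency follows from Theorem 1. If both spaces are infinite-dimensional, compose the map of Theorem 3 with a bounded linear surjection $X\to Y$ ∎

Theorem 3 also bears on global inversion. If (3) holds uniformly for $\|y^*\|=1$, a local diffeomorphism of a Banach space is bijective by the Hadamard–Plastock theorem (see [2]). In $\mathbb R^n$ the uniformity is superfluous by [8]. To our recollection the question of a Hilbert space version is due to Xavier, and we have not found it answered. By Theorem 3, in $\ell^2$ condition (3) does not even force the image to be dense. Lemma 4 shows that it does not force injectivity either.

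**Theorem 6.** *There is a $C^\infty$ local diffeomorphism $f:\ell^2\to\ell^2$ which satisfies* (3) *and is not injective.*

**Proof.** We work in $\mathbb R^2\times H^3$, with $H$, $h$ and $R$ as above. Let $\kappa$ be the convolution of $s\mapsto\max\{s,0\}$ with an even $C^\infty$ probability density $\zeta$ supported in $[-\frac12,\frac12]$. Then $\kappa$ is non-negative and convex, $\kappa(s)=\max\{s,0\}$ for $|s|\ge\frac12$, and

$$\kappa(s)-\kappa(-s)=s,\qquad\kappa(s)-s\kappa'(s)=-\int_{-\infty}^sv\,\zeta(v)\,dv\ge0 .$$

Put $c_i=c_i(\theta)=\cos(\theta-2\pi i/3)$ for $i=1,2,3$. For every $\theta$ some $c_i$ is at least $\frac12$. Moreover,

$$(\partial_\theta^2+1)\kappa(-c_i)=(\partial_\theta^2+1)\kappa(c_i)=\kappa''(c_i)(1-c_i^2)+\kappa(c_i)-c_i\kappa'(c_i)\ge0 .$$

For $t,\theta\in\mathbb R$ and $y=(y^1,y^2,y^3)\in H^3$ let $\omega=\sqrt{1+\theta^2+\|y\|^2}$ and

$$P(t,\theta,y)=1+e^{-t}\omega+\sum_{i=1}^3\Big(5N(y^i)\,\kappa(-c_i)-h(t,y^i)\,\kappa(c_i)\Big).$$

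Subscripts $t$ and $\theta$ will denote partial derivatives. By (i), (ii) and the convexity of $\omega$, there is a constant $L_1$ such that

$$P+P_{\theta\theta}\ge1,\quad P_t\le-e^{-t}\omega,\quad|P_{t\theta}|\le e^{-t}+L_1\omega,\quad\|\nabla P_\theta\|\le e^{-t}+L_1. \tag{8}$$

With $n(\theta)=(\cos\theta,\sin\theta)$ define

$$u(t,\theta,y)=P\,n(\theta)+P_\theta\,n'(\theta),\qquad f(t,\tau,x)=\big(u(t,\theta,y),\,y\big),$$

where $\theta=R(t)\tau$ and $y=R(t)x$. By (8), the vectors $u_t=P_tn+P_{t\theta}n'$ and $u_\theta=(P+P_{\theta\theta})n'$ are linearly independent. So $f$ is a local diffeomorphism.

The function $P(0,\cdot,0)$ is even and positive. Hence the first coordinate of $u(0,\cdot,0)$ is even and the second is odd. The second is positive at $\pi/2$ and negative at $3\pi/2$, so it vanishes at some $\theta_0>0$. Then $u(0,\theta_0,0)=u(0,-\theta_0,0)$, and $f$ is not injective.

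It remains to check (3). This is clear if $y^*$ vanishes on $\mathbb R^2$. Otherwise we may assume $y^*=(n(\beta),-\nu)$ with $\beta\in\mathbb R$ and $\nu\in H^3$. In the variables $(t,\theta,y)$ the function $y^*\circ f$ is

$$F=P\cos(\theta-\beta)-P_\theta\sin(\theta-\beta)-(y\,|\,\nu).$$

Suppose that $y^*\circ f'$ tends to $0$ along a sequence of points. Along this sequence,

$$RF_\theta\to0,\qquad R\,\nabla F\to0,\qquad F_t+\frac{R'}R\big(\theta F_\theta+(y\,|\,\nabla F)\big)\to0 .$$

Note that $1/R\le\min\{1,e^{-t}\}$. The three relations give $F_t=o(1)+o(e^{-t}\omega)$. Since $F_\theta=-(P+P_{\theta\theta})\sin(\theta-\beta)$, we also have $\sin(\theta-\beta)=o(1/R)$. By (8),

$$|F_t|=|P_t\cos(\theta-\beta)-P_{t\theta}\sin(\theta-\beta)|\ge(1-o(1))\,e^{-t}\omega .$$

It follows that $e^{-t}\omega\to0$, and so $t\to\infty$.

Passing to a subsequence, and replacing $y^*$ by $-y^*$ if necessary, we may assume that $\operatorname{dist}(\theta-\beta,2\pi\mathbb Z)=o(e^{-t})$ and that $c_i(\theta)\ge\frac12$ for one fixed $i$. Put $c=c_i(\beta)$, so that $c\ge\frac12$. Then $\kappa(-c_i(\theta))=0$ and $\kappa(c_i(\theta))=c+o(e^{-t})$. By (ii) and (8), the $i$-th component of $\nabla F$ is

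$$-c\,\nabla h(t,y^i)-\nu^i+O(e^{-t}).$$

As $\nabla F=o(e^{-t})$, we obtain $\|\nabla h(t,y^i)+\nu^i/c\|=O(e^{-t})$. This contradicts (iii) ∎

We do not have a description of all cones $B$ for which (W) implies (M) for every $X$ and $f$. By Theorem 1 they include those with norm compact $D$. By Theorem 3 they include no well-based cone when $\ell^2$ is a quotient of $Y$.
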